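\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bone}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Mixing-free inference on extreme dependence via marginal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence statements about extreme dependence in a single space-time record,
including those based on waiting times between exceedances, rest on assumptions
about how fast the process forgets its past. These assumptions restrict the same
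dependence that the analysis is meant to measure.

We show that for max-stable processes they are unnecessary once the margins are
known. The main result is a bounded-differences inequality for one observation
of an arbitrary max-stable vector. With prescribed probability, the error of any
statistic of the exceedances is at most an explicit multiple of the observed
error of the marginal empirical distribution. No dependence coefficient appears
in the bound, and stationarity is not required. This gives finite-sample
confidence intervals for waiting time distributions and extremal coefficients
that are valid for every stationary max-stable process. They shrink whenever the
process is ergodic, and attain the minimax rate for threshold data under both
short and long memory.

We also determine how much must be known about the margins. Under short memory
the intervals have length of order $n^{-1/2}$. If the Fr\'echet scale is unknown,
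the best possible order is exactly $1/\log n$. If the shape is unknown too, or
only ranks are used, valid intervals cannot shrink. Nor can they if the margins
are known but max-stability is weakened to max-infinite divisibility.
\end{abstract}

\section{Introduction}

A study of spatial or multivariate extremes usually has one record to work with:
a process $Y(x,t)$ seen at a few locations $x$ over about $n$ consecutive times.
Rainfall at a network of gauges and daily losses on a set of assets are typical.
The aim is to say how strongly extremes at one location are tied to simultaneous
or later extremes at another, and how far the answer can be trusted.

\citet{jw} proposed to measure this dependence by comparing two distributions:
that of the waiting time to an exceedance at $x_2$, and that of the same waiting
time started from an exceedance at $x_1$. They sought an assessment of
uncertainty that needs no particular model, no asymptotic theory and no
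transformation of the margins. Their intervals, however, come from two-sample
$t$ statistics, and so rely on a central limit theorem for waiting times treated
as independent draws. This leaves open whether their goal can be reached, even
among max-stable processes.

There is reason to expect that it cannot. A max-stable process is a maximum of
storms, and a storm may last longer than the record. A rare, long storm affects
the true dependence while leaving no trace in most samples, so no comparison of
one part of the record with another will reveal it. Obstructions of this kind
rule out valid confidence intervals in many nonparametric problems
\citep{bahadur,potscher}.

Here we show that the first two requirements can be met, and that the third is
incompatible with them. Whatever storms distort the empirical dependence also
distort the empirical margins, and max-stability makes it unlikely that these
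distortions cancel over a range of thresholds. If the margins are known, their
error is observed, and it serves as a standard error for every statistic of the
exceedances. The resulting intervals cover at every sample size and under every
max-stable law. For a short-memory process the picture is as follows.
\begin{center}
\begin{tabular}{ll}
class over which coverage is required & length of the interval\\ \hline
max-stable, known margins & order $n^{-1/2}$ is attained\\
max-stable, Fr\'echet margins of unknown scale & best order is $1/\log n$\\
max-stable, unknown scale and shape & cannot tend to zero\\
max-infinitely divisible, known margins & cannot tend to zero
\end{tabular}
\end{center}
The constants in our intervals are explicit but large. The results settle
existence and rates; they do not yet give a procedure for records of ordinary
length.

A process is \emph{simple max-stable} if, for each $q$, the pointwise maximum of
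$q$ independent copies has the law of $q$ times the process. Its margins are then
$\exp(-a/y)$, and we assume each scale $a$ is positive. We call a process
\emph{max-stable} if it is obtained from a simple one by continuous, strictly
increasing marginal transformations. If $Y_i$ has distribution function $F_i$,
put
\[
 X_i:=-\log F_i(Y_i).
\]
Each $X_i$ is standard exponential, and $\{X_i<s\}$ is the event that $Y_i$
exceeds its $e^{-s}$ quantile. By the representation of \citet{dehaan}, on a
finite index set $I$ we may write
\begin{equation}\label{eq:dehaan}
 X_i=\min_{j\ge1}\Gamma_j/W_{j,i},\qquad i\in I,
\end{equation}
where $\{\Gamma_j\}$ is a unit-rate Poisson process on $\mathbb R_+$ and,
independently, the $W_j$ are iid nonnegative vectors with $\E W_{j,i}=1$.

Existing theory for serially dependent extremes is asymptotic and assumes mixing
rates. This is so for the extremogram and its bootstrap \citep{dm,dmc}. The
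closest result in our setting is that of \citet{dombry}. They also take the
margins as known, and prove asymptotic normality of estimators of extremal
coefficients when the tail correlation at time lag $h$ is $O(|h|^{-b})$ with
$b>2$. Self-normalization \citep{shao} avoids estimating a long-run variance but
still requires a functional limit theorem. The finite-sample bounds for tail
dependence in \citep{goix,clemencon} allow unknown margins but assume independent
replicates.

A separate literature seeks fully empirical bounds from one dependent trajectory.
For finite Markov chains the mixing time can itself be bounded from the data
\citep{hsu,wolfer}. \citet{jerison} treats regenerative chains.
\citet{alquier} give an empirical bounded-differences inequality for contracting
chains with infinite memory, valid beyond an unknown sample size. Each of these
assumes a mechanism by which the past is forgotten. Our inequality assumes none,
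and holds at every sample size. Its proof combines a known upper tail bound for
Poisson functionals \citep{wu,costaceque} with a new anti-concentration
inequality for Poisson coverage processes.

\section{Inference based on marginal errors}\label{sec:method}

\subsection{Waiting times and other local functionals}
Let $Y(x,t)$, $x\in\mathcal X$, $t\in\mathbb Z$, be stationary in $t$. A
continuous-time process sampled at regular intervals is included. Throughout, fix
a level $s\in(0,1]$; small $s$ means a high threshold. The waiting times of
\citep{jw} are
\[
 V(x):=\inf\{t\ge1:X(x,t)<s\},\qquad
 Z(x_1,x_2):=\inf\{t>V(x_1):X(x_2,t)<s\}-V(x_1),
\]
with $Z=\infty$ if $V(x_1)=\infty$. Their dependence measure in the Kolmogorov
metric is
\[
 \gamma:=\sup_{j\ge1}\big|\P[V(x_2)\le j]-\P[Z(x_1,x_2)\le j]\big|.
\]

More generally, take a set $B\subset\mathcal X\times\mathbb Z$ of $k$ points,
levels $s_b\in(0,s]$, and a function $\phi:\{0,1\}^B\to[0,1]$. We call
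\[
 \theta:=\E\,\phi\big((\bone{X_b\ge s_b})_{b\in B}\big)
\]
a \emph{local functional}. Examples are $\P[V(x)>K]$ and
$\P[V(x_1)\le K,\ Z(x_1,x_2)\le j]$. For max-stable $Y$ another is
\begin{equation}\label{eq:void}
 \theta=\P[X_b\ge s\text{ for all }b\in B]=e^{-s\vartheta},
\end{equation}
where $\vartheta\in[1,k]$ is the extremal coefficient of $B$. Two points with
unequal levels give the Pickands dependence function in the same way.

\subsection{Procedure: an interval for $\theta$}
Write $b+t$ for the point $b$ moved forward by $t$ time steps. The \emph{record}
consists of $Y_{b+t}$ for $b\in B$ and $1\le t\le n$. Suppose the margins are
known, so that $X$ is observed. We estimate $\theta$ by
\[
 \wh\theta:=\frac1n\sum_{t=1}^n\phi\big((\bone{X_{b+t}\ge s_b})_{b\in B}\big).
\]
For waiting times this restarts the clock at every time step, rather than at
upcrossings as in \citep{jw}, and so is unbiased. The errors of the marginal
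empirical distributions are
\[
 \Delta_b(u):=\frac1n\sum_{t=1}^n\bone{X_{b+t}\ge u}-e^{-u},\qquad
 \Delta(u):=\sum_{b\in B}\Delta_b(u),\qquad
 \Delta^*:=\sum_{b\in B}\Delta_b(s_b).
\]
To cover $m$ functionals simultaneously with probability $1-\alpha$, where
$0<\alpha<1$, put
\begin{equation}\label{eq:R}
 r:=\min\Big\{s,\frac{\alpha}{18}\Big\},\qquad
 D:=\frac1r\int_0^r|\Delta(u)|\,du,\qquad
 R:=|\Delta^*|+\frac{270}{\alpha}\Big(\frac sr+\log\frac{6m}{\alpha}\Big)D,
\end{equation}
and report $\wh\theta\pm R$.

There is no block length or bandwidth to choose. The procedure uses only the
censored values $X\wedge s$. It is therefore enough that the margins be known
above the threshold, and that the censored process have the law of a censored
max-stable process.

\subsection{Comparison to variance bounds}
Max-stable vectors are associated. For associated variables, a device of
\citet{newman} bounds the variance of $\wh\theta$ by that of $\Delta^*$. This
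does not give an interval, for two reasons. The variance of $\Delta^*$ may come
mostly from storms too rare to appear in the record. Also, a realized error may
be far smaller than its typical size. We deal with the first by replacing the
standard deviation with a scale in which large storms count only linearly. We
deal with the second by showing that $\Delta(u)$ is unlikely to be small on that
scale for most $u$. Max-stability is essential in the second step: lowering the
threshold has the same effect, in law, as adding independent storms.

\section{Finite-sample theory for max-stable processes}\label{sec:theory}

We first state the general inequality, then apply it to stationary processes,
and finally examine its hypotheses. The proofs are in the Appendix.

\subsection{Main results}
Let $(Y_i)_{i\in I}$ be any max-stable vector. Fix weights $c_i\ge0$, not all
zero, and levels $s_i\in(0,s]$. Call a statistic $T$ \emph{admissible} if it is a
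function on $\{0,1\}^I$, evaluated at $(\bone{X_i\ge s_i})_{i\in I}$, that changes
by at most $c_i$ when its $i$th argument is changed. Set
\begin{equation}\label{eq:Delta}
 \Delta(u):=\sum_{i\in I}c_i\big(\bone{X_i\ge u}-e^{-u}\big),\qquad
 \Delta^*:=\sum_{i\in I}c_i\big(\bone{X_i\ge s_i}-e^{-s_i}\big),
\end{equation}
and define $r$, $D$ and $R$ by \eqref{eq:R}.

\begin{theorem}[Bounded differences under arbitrary max-stable dependence]
\label{thm:main}
For every max-stable vector and all admissible statistics $T_1,\dots,T_m$,
\[
 \P\Big[\max_{1\le l\le m}|T_l-\E T_l|\le R\Big]\ge1-\alpha.
\]
\end{theorem}

For independent coordinates, the inequality of \citet{mcdiarmid} gives a radius
of order $(\sum_ic_i^2)^{1/2}$. Theorem~\ref{thm:main} drops independence and puts
an observed quantity in place of that radius. The index set has no structure, so
the theorem also covers nonstationary records and a single snapshot of a spatial
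field at irregular locations. The next result shows that the radius has the right
order at every individual law.

\begin{theorem}[Sharpness]\label{thm:sharp}
\textup{(a)} Fix a max-stable vector and weights, and suppose that
$\P[|\Delta(u)|\le\rho]\ge\frac12$ for all $u\in(0,r]$. Then $\E R\le C\rho$,
where $C$ depends only on $\alpha$ and $m$.

\textup{(b)} Let $s\le\frac12$. Suppose that a constant $x>0$ satisfies
$\P[|T-\E T|>x(|\Delta^*|+D)]\le\alpha$ for all max-stable vectors, all weights
and all admissible $T$. Then $x\ge\frac12\cot(\pi\alpha/2)$.
\end{theorem}

Each $\Delta(u)$ is itself the error of an admissible statistic, with levels
$s_i=u$. By (a), someone who knew the whole joint law could not find a radius
that serves all admissible statistics and levels and is smaller than $\E R$ by
more than a constant factor. By (b), the factor $1/\alpha$ in \eqref{eq:R} cannot
be removed from an inequality of this form. For $s\le\alpha/18$ the dependence on
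$\alpha$ is thus optimal up to the logarithm.

\subsection{Results on stationary processes and waiting times}
For a stationary max-stable process define the tail correlation
$\chi_x(h)\in[0,1]$ by $\P[X(x,0)\ge u,\ X(x,h)\ge u]=e^{-(2-\chi_x(h))u}$. Let
\[
 \kappa_n:=\max_x\ \frac1{n^2}\sum_{t,t'=1}^n\chi_x(t-t')\ \in\ [1/n,1],
\]
where the maximum is over the locations that occur in $B$. One may read
$1/\kappa_n$ as an effective sample size. The procedure does not use it.

\begin{theorem}[Coverage and length]\label{thm:stationary}
Let $\theta_1,\dots,\theta_m$ be local functionals with the same set $B$ and the
same levels. For every stationary max-stable process and every $n$, the intervals
$\wh\theta_l\pm R$ cover simultaneously with probability at least $1-\alpha$, and
\[
 \E R\le C\,k\,\min\{s,\sqrt{s\kappa_n}\},
\]
where $C$ depends only on $\alpha$ and $m$.
\end{theorem}

A stationary max-stable series is ergodic if and only if its tail correlation
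tends to zero in Ces\`aro mean \citep[Theorem 3.2]{ks}. The intervals therefore
shrink as soon as the series at each location is ergodic. If $\chi_x$ is summable
their length is $O(n^{-1/2})$, and if $\chi_x(h)=O(|h|^{-\beta})$ with
$0<\beta<1$ it is $O(n^{-\beta/2})$. For the max-stable velocity processes of
\citep{jw} with death rate $\delta$, the joint distribution function given there
implies $\chi_x(h)\le e^{-\delta|h|}$. Hence $\kappa_n\le\coth(\delta/2)/n$,
whatever the velocities and shapes of the storms.

To treat $\gamma$, fix a horizon $K$. Take
$B=(\{x_1\}\times\{1,\dots,K\})\cup(\{x_2\}\times\{1,\dots,2K\})$, all levels
equal to $s$, and $m=2K$. For $j\le K$ let $\wh F_V(j)$ and $\wh F_Z(j)$ be the
estimates of $\P[V(x_2)\le j]$ and $\P[V(x_1)\le K,\ Z(x_1,x_2)\le j]$. Put
$\wh\gamma:=\max_{j\le K}|\wh F_V(j)-\wh F_Z(j)|$.

\begin{corollary}[An interval for $\gamma$]\label{cor:gamma}
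For every stationary max-stable process and all $n$ and $K$, with probability at
least $1-\alpha$,
\[
 |\wh\gamma-\gamma|\le 4R+\{1-\wh F_V(K)\}+\{1-\wh F_Z(K)\}.
\]
If the series at $x_1$ and $x_2$ are ergodic, the right side tends to zero in
probability as $n\to\infty$ and then $K\to\infty$.
\end{corollary}

Call an interval \emph{valid} over a class of processes if it contains $\theta$
with probability at least $1-\alpha$ under each member of the class. We next show
that knowing the strength of the memory in advance would not improve the rate.

\begin{theorem}[Optimal adaptation]\label{thm:minimax}
Let $\theta=\P[V(x)>K]$ with $2\le K\le1/s$, and let $4/n\le\kappa\le s$. Suppose
that an interval depends only on the censored record and is valid over the
stationary max-stable processes with known margins and $\kappa_n\le\kappa$. Then,
under one of these processes, its length is at least $K\sqrt{s\kappa}/90$ with
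probability at least $\frac34-2\alpha$.
\end{theorem}

Here $k=K$, so this matches Theorem~\ref{thm:stationary} jointly in $K$, $s$ and
$\kappa$. One interval is valid over the whole max-stable class and rate-optimal
on each of these subclasses. Adaptation of this kind is often impossible for
nonparametric confidence intervals \citep{low}.

\subsection{Results for unknown margins}
The max-stable processes of \citep{jw} are simple, with a scale that is a free
parameter. Valid shrinking intervals still exist for this class, but they are
much longer.

\begin{theorem}[Unknown scale]\label{thm:scale}
Consider the class of stationary simple max-stable processes, with margins
$\exp(-a_x/y)$ and unknown $a_x>0$.

\textup{(a)} For each local functional there is an interval that is valid over
this class for every $n\ge2$, and whose length is $O_\P(1/\log n)$ whenever
$\kappa_n=O(n^{-\beta})$ for some $\beta>0$.

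\textup{(b)} Let $\theta=e^{-s\vartheta}$ be as in \eqref{eq:void}. Under every
member of the class, every valid interval has length at least
\[
 \frac{\alpha\,s\,\theta\,(\vartheta-1)}{2\{1+\log(kn)\}}
\]
with probability at least $1-3\alpha$.
\end{theorem}

Our last result shows that consistency is lost if less is known about the
margins, or if the dependence class is enlarged. Recall that a process is
\emph{max-infinitely divisible} if, for each $q$, it has the law of a maximum of
$q$ iid processes.

\begin{theorem}[Both hypotheses are needed]\label{thm:impossible}
\textup{(a)} Let an interval for $\theta=e^{-s\vartheta}$ be valid over the
stationary max-stable processes with Fr\'echet margins of arbitrary scale and
shape. For every stationary simple max-stable $Y$ and every $n$ there is a $c>0$
such that, under the law of $cY$, its length is at least
$e^{-s\sqrt\vartheta}-e^{-s\vartheta}$ with probability at least $1-2\alpha$. If
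the interval depends only on ranks, one may take $c=1$.

\textup{(b)} Let an interval for $\theta=\P[V(x)>K]$, $K\ge2$, be valid over the
stationary max-infinitely divisible processes with margins $e^{-1/y}$. There is
an $\eta>0$, depending only on $K$ and $s$, such that for iid data and every $n$
its length is at least $\eta$ with probability at least $1-5\alpha$.
\end{theorem}

The cost of unknown margins is not an artifact of admitting non-ergodic
processes. Theorems~\ref{thm:scale}(b) and~\ref{thm:impossible}(a) remain true
when all processes are required to be finitely dependent; see
Section~\ref{app:finite}.

\section{Discussion}

For max-stable processes, knowledge of the margins can take the place of every
assumption on serial dependence. Waiting time distributions then admit inference
that is free of both models and asymptotics. Without information on the margins,
an interval for the strength of dependence must rely on some quantitative
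restriction on memory, whether or not that restriction is stated. Partial
information can be used by taking the union of our intervals over a confidence
set for the margins, as in the proof of Theorem~\ref{thm:scale}(a).

Two limitations remain. The first is the constant. At $\alpha=0.05$, $m=1$ and
$s\le\alpha/18$, the multiplier of $D$ in \eqref{eq:R} is about $3\times10^4$,
while the lower bound of Theorem~\ref{thm:sharp}(b) is about $6$. We do not know
the best value. The second is that the exceedances must follow a max-stable law
exactly. Theorem~\ref{thm:impossible}(b) shows that this cannot simply be
dropped, but a version with an explicit bias term, for processes in a domain of
attraction, would be useful.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}

\subsection{The coverage chain}\label{app:chain}
For $A\subseteq I$ write $c(A):=\sum_{i\in A}c_i$. For nonempty $A$ let
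\[
 \mu(A):=\int_0^\infty\P\big[\{i:W_{1,i}>z\}=A\big]\,dz .
\]
Sums over $A$ run over the nonempty subsets of $I$. Since $\E W_{1,i}=1$,
\begin{equation}\label{eq:mass}
 \sum_{A\ni i}\mu(A)=1,\qquad\text{and so}\qquad
 \sum_A\mu(A)\,c(A\cap U)=c(U)\quad\text{for all }U\subseteq I.
\end{equation}
By \eqref{eq:dehaan}, the set $\{i:X_i<u\}$ is the union of the sets
$A_j(u):=\{i:\Gamma_j<uW_{j,i}\}$. The numbers of $j$ with $A_j(u)=A$ are
independent Poisson variables with means $u\mu(A)$. Random sets of this form are
called Poisson representable in \citep{fgs}.

Let $(U_u)_{u\ge0}$ be the Markov chain on subsets of $I$ that starts at $I$ and,
for each $A$, moves from $U$ to $U\setminus A$ at rate $\mu(A)$. For each fixed
$u$, the set $\{i:X_i\ge u\}$ has the law of $U_u$. Hence $\Delta(u)$ has the law
of
\[
 S_u:=c(U_u)-c(I)e^{-u}.
\]
The joint laws over several values of $u$ differ in general, and we will not use
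them.

Let $g(z):=e^{-z}-1+z$, which is increasing and convex on $\mathbb R_+$. Define
\[
 \psi_U(\lambda):=\sum_A\mu(A)\,g\big(\lambda c(A\cap U)\big),\qquad
 \psi:=\psi_I .
\]
The function $\psi$ increases continuously and strictly from $0$ to $\infty$.
Define $\sigma>0$ by
\[
 r\,\psi(1/\sigma)=1 .
\]
We will show that the error of an admissible statistic is at most $|\Delta^*|$
plus a term of order $\sigma$, and that $D$ is at least of order $\sigma$.

\subsection{Upper tails of monotone statistics}
The first lemma is a standard bound for Poisson functionals (compare \citep{wu}).
We include the short proof.

\begin{lemma}\label{lem:tail}
If $T$ is admissible and nondecreasing in each indicator, then
$\E e^{\lambda(T-\E T)}\le e^{s\psi(\lambda)}$ for all $\lambda\ge0$.
\end{lemma}

\begin{proof}
Let $\mu^*(A)$ be the expected number of $j$ with
$\{i:\Gamma_j<s_iW_{j,i}\}=A$. This set is contained in $A_j(s)$, so
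\[
 \sum_A\mu^*(A)\,g(\lambda c(A))\le\E\sum_jg\big(\lambda c(A_j(s))\big)
 =s\psi(\lambda).
\]
Let $U^*$ be the chain with rates $\mu^*$. Then $\{i:X_i\ge s_i\}$ has the law of
$U_1^*$. Regard $T$ as a function of this set, and put
$h(t,U):=\E\,T(U\cap U^*_{1-t})$ for $0\le t\le1$. The differences
$d_A(t,U):=h(t,U)-h(t,U\setminus A)$ lie in $[0,c(A)]$. The backward equation
reads $\partial_th=\sum_A\mu^*(A)d_A$. Therefore
\[
 \frac{d}{dt}\E e^{\lambda h(t,U_t^*)}
 =\E\Big[e^{\lambda h(t,U_t^*)}\sum_A\mu^*(A)\,g\big(\lambda d_A(t,U_t^*)\big)\Big]
 \le s\psi(\lambda)\,\E e^{\lambda h(t,U_t^*)} .
\]
Since $h(0,I)=\E T$ and $h(1,U)=T(U)$, integrating gives the result.
\end{proof}

\subsection{Anti-concentration of the marginal error}

\begin{lemma}\label{lem:anti}
Let $r\le1/16$ and $\eps>0$, and put $\omega(x):=(2-|x|/\eps)_+$. Then
\[
 \frac1r\int_0^r\E\,\omega(\Delta(u))\,du\le\frac{45\,\eps}{\sigma}+6r .
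\]
\end{lemma}

The process $S$ has no upward jumps. If it were a L\'evy process, its occupation
density could be bounded by means of its scale function
\citep[Chapter VII]{bertoin}. It is not, because its jumps shrink as $U_u$ does.
We attach a smoothed scale function to each state $U$, and show that these
functions can only increase when $U$ decreases.

\begin{proof}
Since $\omega\le2$, the claim is trivial if $\eps>2\sigma/45$. Assume
$\eps\le2\sigma/45$. Put
\[
 \ell:=\frac{\sigma}{4r},\qquad H(x):=\int_{-\infty}^x\omega(z)\,dz,\qquad
 M:=\int\omega(z)e^{-z/\sigma}dz .
\]
Then $H(x)\le Me^{x/\sigma}$. The function $\omega$ is even, has integral $4\eps$
and vanishes outside $[-2\eps,2\eps]$, so $M\le4\eps\cosh(4/45)\le4.02\,\eps$.

Call $U$ \emph{good} if $\psi_U(1/\sigma)\ge1/(2r)$, and \emph{bad} otherwise.
The set $I$ is good, and every subset of a bad set is bad.

\emph{Step 1: a test function for each good state.} Let $U$ be good and put
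$b_U:=c(U)-\ell$. By \eqref{eq:mass},
\begin{equation}\label{eq:contract}
 0\le\sum_A\mu(A)\int_0^{c(A\cap U)}e^{-y/\sigma}dy
 =c(U)-\sigma\psi_U(1/\sigma)\le b_U-\ell .
\end{equation}
In particular $b_U\ge\ell>0$. Let $\mathcal F$ be the set of continuous
nondecreasing functions $f$ on $\mathbb R$ with
$0\le f(x)\le(M/\ell)e^{x/\sigma}$. It is complete for the norm
$\sup_xe^{-x/\sigma}|f(x)|$. Define
\[
 (\mathcal K_Uf)(x):=\frac1{b_U}\Big\{H(x)
   +\sum_A\mu(A)\int_0^{c(A\cap U)}f(x-y)\,dy\Big\}.
\]
This operator preserves pointwise order. By \eqref{eq:contract} it maps
$\mathcal F$ into itself and is a contraction with ratio at most $1-\ell/b_U$.
Let $f_U\in\mathcal F$ be its fixed point. The equation $f_U=\mathcal K_Uf_U$
shows that $f_U$ is continuously differentiable, and differentiating it gives
\begin{equation}\label{eq:gen}
 b_Uf_U'(x)+\sum_A\mu(A)\big\{f_U(x-c(A\cap U))-f_U(x)\big\}=\omega(x).
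\end{equation}

\emph{Step 2: if $U'\subseteq U$ are both good, then $f_{U'}\ge f_U$.} By
\eqref{eq:mass}, the fixed point equation can be written
\[
 \sum_A\mu(A)\int_0^{c(A\cap U)}\{f_U(x)-f_U(x-y)\}\,dy=H(x)+\ell f_U(x).
\]
The integrand is nonnegative. Replacing the upper limits by $c(A\cap U')$ can
therefore only reduce the left side. By \eqref{eq:mass} again, the resulting
inequality says that $f_U\le\mathcal K_{U'}f_U$. Iterating $\mathcal K_{U'}$ gives
$f_U\le f_{U'}$.

\emph{Step 3: the occupation bound.} Let
\[
 \tau:=r\wedge\inf\{u:U_u\text{ is bad or }S_u\ge\ell\}.
\]
Let $\tilde U_u$ be the last good state visited up to time $u$, and follow
$f_{\tilde U_u}(S_u)$ on $[0,\tau]$. Between jumps $S$ grows at rate
$c(I)e^{-u}=c(U_u)-S_u$, which is at least $b_{U_u}$ for $u<\tau$. At a jump from
$U$ to $U\setminus A$, the process $S$ falls by $c(A\cap U)$. The new value of
$f_{\tilde U_u}(S_u)$ is then at least $f_U(S_{u-}-c(A\cap U))$: by Step 2 if the
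new state is good, and with equality if it is bad. Since $f_U'\ge0$,
\[
 f_{\tilde U_\tau}(S_\tau)-f_I(0)\ge\int_0^\tau b_{U_u}f_{U_u}'(S_u)\,du
 +\sum_{u\le\tau}\big\{f_{U_{u-}}(S_u)-f_{U_{u-}}(S_{u-})\big\},
\]
where the sum is over jump times. All terms are bounded, because the chain is
finite and $|S_u|\le c(I)$. Take expectations, replace the sum by its compensator
and use \eqref{eq:gen}. This gives
\begin{equation}\label{eq:occ}
 \E\int_0^\tau\omega(S_u)\,du\le\E f_{\tilde U_\tau}(S_\tau)
 \le\frac M\ell\,\E e^{S_\tau/\sigma}.
\end{equation}

By \eqref{eq:mass}, the compensator of $e^{S_u/\sigma}$ has derivative
\[
 e^{S_u/\sigma}\big\{\psi_{U_u}(1/\sigma)-S_u/\sigma\big\}
 \le\frac1re^{S_u/\sigma}+\frac1e ,
\]
where we used $-ze^z\le1/e$. Gr\"onwall's inequality, applied to
$\E e^{S_{u\wedge\tau}/\sigma}$ on $[0,r]$, yields
\begin{equation}\label{eq:exp}
 \E e^{S_\tau/\sigma}\le(1+r/e)\,e=e+r .
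\end{equation}
Combining \eqref{eq:occ} and \eqref{eq:exp},
\begin{equation}\label{eq:before}
 \frac1r\,\E\int_0^\tau\omega(S_u)\,du\le\frac{4M(e+r)}{\sigma}
 \le\frac{45\,\eps}{\sigma}.
\end{equation}

\emph{Step 4: early stopping is unlikely.} By \eqref{eq:exp} and Markov's
inequality,
\[
 \P[S_\tau\ge\ell]\le(e+r)e^{-1/(4r)}\le r .
\]
The last inequality holds at $r=1/16$, and hence for smaller $r$, since
$e^{-1/(4r)}/r$ is increasing on $(0,1/4]$.

Next, $g'$ is concave with $g'(0)=0$, so $zg'(z)\le2g(z)$ for $z\ge0$. Also
$\E\,c(A\setminus U_u)=(1-e^{-u})c(A)\le u\,c(A)$. With $\lambda=1/\sigma$,
convexity of $g$ gives
\[
 \E\{\psi(\lambda)-\psi_{U_u}(\lambda)\}
 \le\sum_A\mu(A)\,g'(\lambda c(A))\,\lambda\,\E\,c(A\setminus U_u)
 \le2u\,\psi(\lambda).
\]
The difference in braces is nonnegative, and exceeds $\psi(\lambda)/2$ when $U_u$
is bad. So $\P[U_u\text{ is bad}]\le4u$. A chain that has become bad stays bad,
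and therefore $\P[\tau\le u]\le4u+r$ for $u<r$. It follows that
\[
 \frac1r\,\E\int_\tau^r\omega(S_u)\,du\le\frac2r\int_0^r(4u+r)\,du=6r .
\]
Add this to \eqref{eq:before}, and recall that $S_u$ has the law of $\Delta(u)$.
\end{proof}

\subsection{Completion of the proof}
Since $\omega(x)\ge2-|x|/\eps$, the event $D\le\eps$ implies
$r^{-1}\int_0^r\omega(\Delta(u))\,du\ge1$. Take $\eps=\alpha\sigma/135$.
Lemma~\ref{lem:anti}, Markov's inequality and $r\le\alpha/18$ give
\begin{equation}\label{eq:sigma}
 \P[\sigma\ge135D/\alpha]\le2\alpha/3 .
\end{equation}

Let $N:=\sum_ic_i\bone{X_i\ge s_i}$, so that $N-\E N=\Delta^*$. If $T$ is
admissible, then both $T^\pm:=(N\pm T)/2$ are admissible and nondecreasing; this
is the device of \citet{newman}. Moreover
\[
 |T-\E T|=2\max_\pm\,(T^\pm-\E T^\pm)-\Delta^* .
\]
Lemma~\ref{lem:tail} with $\lambda=1/\sigma$ gives
$\P[T^\pm-\E T^\pm>\sigma(s/r+z)]\le e^{-z}$. Take $z=\log(6m/\alpha)$ and sum
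over the $2m$ statistics $T_l^\pm$. With probability at least $1-\alpha/3$,
\[
 \max_l|T_l-\E T_l|\le|\Delta^*|+2\sigma\Big(\frac sr+\log\frac{6m}\alpha\Big).
\]
Together with \eqref{eq:sigma} this proves the theorem. \qed

\section{Proof of Theorem \ref{thm:sharp}}

\subsection{Part (a)}
We have $\omega\ge1$ on $[-\eps,\eps]$. Lemma~\ref{lem:anti} with
$\eps\downarrow\rho$ therefore gives $\frac12\le45\rho/\sigma+\frac13$, that is,
$\sigma\le270\rho$.

A centered variable $Q$ satisfies
$\E|Q|=2\E Q_+\le(2/\lambda)\E e^{\lambda Q-1}$ for every $\lambda>0$. For
$u\le r$, apply Lemma~\ref{lem:tail} with $s$ and all levels replaced by $u$, and
with $\lambda=1/\sigma$. This gives $\E|\Delta(u)|\le2\sigma$, so
$\E D\le2\sigma$. By convexity $s\psi(r/(s\sigma))\le r\psi(1/\sigma)=1$, and the
same argument gives $\E|\Delta^*|\le2\sigma s/r$. Since $s/r\le18/\alpha$, the
claim follows from \eqref{eq:R}.

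\subsection{Part (b)}
We construct vectors whose marginal error has, in the limit, one degree of
freedom. Take all levels equal to $s$. Form a block of $q$ coordinates from
\eqref{eq:dehaan} with $W_i=\exp(vG_i-v^2/2)$, where the $G_i$ are independent
standard normal. Since $G_1+G_2$ and $G_1-G_2$ are independent,
\[
 \E\min(uW_1,u'W_2)=\sqrt{uu'}\,e^{-v^2/4}\,
 \E\exp\big\{-\tfrac12\big|\log(u/u')+\sqrt2\,vG_1\big|\big\}.
\]
The last expectation is at most $2/(v\sqrt\pi)$, and is asymptotic to this as
$v\to\infty$. Put $\chi:=2e^{-v^2/4}/(v\sqrt\pi)$. The covariance of
$\bone{X_1\ge u}$ and $\bone{X_2\ge u'}$ is
$e^{-u-u'}[\exp\{\E\min(uW_1,u'W_2)\}-1]$. Let $v\to\infty$, with $q$ chosen so
that $q\chi\to\infty$. Then the covariance function of
\[
 u\mapsto\frac1{q\sqrt\chi}\sum_{i=1}^q\big(\bone{X_i\ge u}-e^{-u}\big)
\]
converges boundedly on $(0,s]^2$ to $p(u)p(u')$, where $p(u):=\sqrt u\,e^{-u}$.

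Now join $2N$ independent blocks, and give each coordinate the weight
$(q\sqrt{N\chi})^{-1}$. Let $T$ be the weighted sum of the indicators
$\bone{X_i\ge s}$ over the first $N$ blocks, minus that over the other $N$. We
work in the $L^2$ space of Lebesgue measure on $(0,s]$ plus a unit mass at $s$.
On this space $\Delta^*=\Delta(s)$ and $D$ are continuous functions of $\Delta$.

As $N\to\infty$, the central limit theorem in Hilbert space makes the two halves
of $\Delta$ converge to independent Gaussian elements with the covariance above.
As $v\to\infty$, their components orthogonal to $p$ vanish in mean square. In the
iterated limit, therefore,
\[
 (\Delta,\ T-\E T)\ \Rightarrow\ \big((\xi_1+\xi_2)\,p,\ (\xi_1-\xi_2)\,p(s)\big),
\]
with $\xi_1,\xi_2$ independent standard normal. The function $p$ increases on
$[0,\frac12]$, so the limit of $|\Delta^*|+D$ is at most $2p(s)|\xi_1+\xi_2|$. The
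portmanteau theorem for open sets gives
\[
 \alpha\ge\P\big[|\xi_1-\xi_2|>2x|\xi_1+\xi_2|\big]=1-\frac2\pi\arctan(2x),
\]
which is the claim. \qed

\section{Proof of Theorem \ref{thm:stationary} and Corollary \ref{cor:gamma}}

Apply Theorem~\ref{thm:main} with $I=B\times\{1,\dots,n\}$, coordinates $X_{b+t}$
and weights $1/n$. Some coordinates are repeated, which the theorem allows. Each
$\wh\theta_l$ is admissible with mean $\theta_l$, and \eqref{eq:Delta} agrees with
the definitions in Section~\ref{sec:method}. This proves coverage.

Since $e^{-(2-\chi)u}-e^{-2u}\le\chi ue^{-u}$ for $\chi\in[0,1]$,
\begin{equation}\label{eq:var}
 \var\Delta_b(u)\le ue^{-u}\kappa_n\qquad\text{for all }u>0 .
\end{equation}
Also $\E|\Delta_b(u)|\le2(1-e^{-u})\le2u$. Hence $\E|\Delta^*|$ and $\E D$ are both
at most $k\min\{2s,\sqrt{s\kappa_n}\}$. The bound on $\E R$ follows, since
$s/r\le18/\alpha$.

For the corollary, extend $\wh F_V$ and $\wh F_Z$ as constants beyond $K$. Write
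$Z=Z(x_1,x_2)$ and $G(j):=\P[V(x_1)\le K,\ Z\le j\wedge K]$. Then
$0\le\P[Z\le j]-G(j)\le1-G(K)$ for every $j$. On the event of simultaneous
coverage,
\[
 \sup_j\big|\wh F_Z(j)-\P[Z\le j]\big|\le R+1-G(K)\le2R+1-\wh F_Z(K).
\]
The same bound holds for $V(x_2)$ with $\wh F_V$, and adding the two gives the
stated inequality.

If both series are ergodic, then $\kappa_n\to0$. Theorem~\ref{thm:stationary},
applied for every $\alpha$, shows that $R\to0$ and that the estimates are
consistent. The bound therefore tends in probability to $\P[V(x_2)>K]+1-G(K)$.
Both series have infinitely many exceedances almost surely, so the waiting times
are finite and this limit vanishes as $K\to\infty$. \qed

\section{Proof of Theorem \ref{thm:minimax}}

Let $p:=\lceil(s\kappa)^{-1/2}\rceil$ and $w:=1/(4sp)$. Then
$K\le1/s\le p\le2(s\kappa)^{-1/2}$, $w\le\frac14$ and $w/p\le\kappa/4$. Take
independent exponential variables $E_t$ of rate $1-w$ for $t\in\mathbb Z$,
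$\zeta_a$ of rate $w$ for residues $a$ modulo $p$, and $\zeta'_a$ of rate $w/2$
for residues $a$ modulo $2p$. Put
\[
 X^0_t:=E_t\wedge\zeta_t,\qquad X^1_t:=E_t\wedge\zeta'_t\wedge\zeta'_{t-1}.
\]
Both $1/X^0$ and $1/X^1$ are stationary simple max-stable processes with unit
scale. For $h\ne0$, the first has $\chi(h)=w$ when $p$ divides $h$. The second has
$\chi(h)=w$ when $h\equiv0$, and $\chi(h)=w/2$ when $h\equiv\pm1$, modulo $2p$. All
other values are zero. In both cases $\kappa_n\le2/n+w/p\le\kappa$.

In either model, with probability $e^{-psw}\ge\frac34$ none of the periodic
variables is below $s$. The censored process is then $(E_t\wedge s)$. The two
censored laws are therefore within total variation distance $\frac14$. Under the
first law, a valid interval contains both values $\theta_0$ and $\theta_1$ of the
functional with probability at least $\frac34-2\alpha$.

Since $K\le p$, we have $\theta_0=e^{-sK}$. A run of $K$ consecutive times
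involves $K+1$ of the $\zeta'_a$, so $\theta_1=\exp\{-sK+sw(K-1)/2\}$. Hence
\[
 \theta_1-\theta_0\ge\frac{K-1}{8ep}\ge\frac{K\sqrt{s\kappa}}{32e}
 \ge\frac{K\sqrt{s\kappa}}{90},
\]
as required. \qed

\section{Proof of Theorem \ref{thm:scale}}

\subsection{An interval for the scale}
Suppose that $B$ involves $d$ locations. Fix one of them, with scale $a$, and a
point $b\in B$ at that location. Let $G_n(v)$ be the fraction of
$t\in\{1,\dots,n\}$ with $Y_{b+t}\le1/v$, or equivalently $X_{b+t}\ge av$. It is
observed, and its mean is $e^{-av}$. For $i\ge1$ put $v_i:=2^{-i}\log n$,
$L_i:=\lceil v_i\rceil$ and $\alpha_i:=2^{-i}\alpha/(4d)$. Define
\[
 a^+:=\inf_i\frac1{v_i}\log\frac1{\alpha_iG_n(v_i)},\qquad
 a^-:=\sup_i\Big(1+\frac4{\alpha_iL_i}\Big)^{-1}
       \min_{L_i<l\le2L_i}2^l\{1-G_n(2^{-l})\}.
\]
Markov's inequality gives $\P[a>a^+]\le\sum_i\alpha_i=\alpha/(4d)$.

For $a^-$ we use a quantitative version of the weak law of \citet{spitzer}. Apply
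Section~\ref{app:chain} to the vector $(X_{b+t})_{t\le n}$ with weights $1/n$, so
that $\sum_A\mu(A)c(A)=1$. Then $1-G_n(u/a)\le\sum_jc(A_j(u))$, and the right side
is compound Poisson with mean $u$. Fix $\delta>0$. Bound the probability of a term
larger than $\delta u$ by the expected number of such terms, and apply Chebyshev's
inequality to the sum of the others. This gives
\[
 \P\big[1-G_n(u/a)>(1+\delta)u\big]
 \le\sum_A\mu(A)\min\Big\{u,\frac{c(A)^2}{\delta^2u}\Big\}.
\]
Sum over $u=a2^{-l}$, $l\in\mathbb Z$. For each $A$ the minima form two geometric
series, with total at most $4c(A)/\delta$. The probabilities on the left
therefore sum to at most $4/\delta$, and among any $L$ values of $l$ there is one
whose probability is at most $4/(\delta L)$. Taking $L=L_i$ and
$\delta=4/(\alpha_iL_i)$, we find that the $i$th term in the definition of $a^-$
exceeds $a$ with probability at most $\alpha_i$. So $\P[a<a^-]\le\alpha/(4d)$.

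Now suppose that $\kappa_n=O(n^{-\beta})$. Fix $i$ with
$2^{-i}\max\{a,\log4\}<\beta$. By \eqref{eq:var}, the variance of
$e^{av_i}G_n(v_i)$ is at most $av_i\,n^{a2^{-i}}\kappa_n$, which tends to zero.
Hence $a^+\le a+O_\P(1/\log n)$.

For $L_i<l\le2L_i$, the variable $2^l\{1-G_n(2^{-l})\}$ has mean at least
$a-a^22^{-L_i}$ and variance at most $a2^l\kappa_n$. These variances sum to at most
$2a4^{L_i}\kappa_n$. Both this sum and $2^{-L_i}$ are bounded by negative powers
of $n$ for large $n$. Hence $a^-\ge a-O_\P(1/\log n)$.

\subsection{Part (a)}
For each positive vector $\tilde a$ in the box $\prod_x[a_x^-,a_x^+]$, compute the
interval of Section~\ref{sec:method} with $\alpha/2$ in place of $\alpha$, as if
the scales were $\tilde a$. Let $\cJ$ be the smallest closed interval containing
all of these. The box contains the true scales with probability at least
$1-\alpha/2$, so $\cJ$ is valid by Theorem~\ref{thm:stationary}.

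Let $\eta:=C_0/\log n$. If $C_0$ is large, then for all large $n$, with
probability as close to one as we wish, every $\tilde a$ in the box satisfies
$|a_x/\tilde a_x-1|\le\eta$ for all $x$. On this event, using $\tilde a$ in place of
$a$ changes an indicator $\bone{X\ge u}$ only if $|X-u|\le\eta u$. For $u\le1$ this
has probability at most $2\eta$. The changes in $\wh\theta$, $\Delta^*$ and $D$ are
therefore bounded, uniformly in $\tilde a$, by random variables with mean at most
$2k\eta$. At the true scales $R=O_\P(n^{-\beta/2})$. So $\cJ$ has length
$O_\P(1/\log n)$.

\subsection{Part (b)}\label{app:scalelower}
Let $Y$ belong to the class, and let $\zeta$ be an independent standard
exponential variable. Put
\[
 w:=\frac{\alpha}{1+\log(kn)},\qquad Y'(x,t):=Y(x,t)\vee\frac{wa_x}{\zeta}.
\]
The process $Y'$ is in the class, with scales $(1+w)a_x$. Its extremal coefficient
on $B$ is $\vartheta'=(\vartheta+w)/(1+w)$, so its functional $\theta'$ satisfies
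\[
 \theta'-\theta\ge s\theta(\vartheta-\vartheta')
 \ge s\theta w(\vartheta-1)/2 .
\]
The two records differ only if $\zeta<w\max X$, the maximum being over the record.
A maximum of at most $kn$ standard exponential variables, however dependent, has
mean at most $1+\log(kn)$. The records therefore differ with probability at most
$\alpha$. Under $Y$, a valid interval contains both $\theta$ and $\theta'$ with
probability at least $1-3\alpha$. \qed

\section{Proof of Theorem \ref{thm:impossible}}

\subsection{Part (a)}\label{app:shape}
We use a stable mixture, as in \citep{fougeres}. Let $Q>0$ be independent of $Y$,
with $\E e^{-\lambda Q}=e^{-\sqrt\lambda}$. If a finite-dimensional distribution
function of $Y$ is $e^{-\Lambda(y)}$, then $\Lambda$ is homogeneous of degree $-1$,
and the corresponding distribution function of $QY$ is $e^{-\sqrt{\Lambda(y)}}$.
So $QY$ is stationary and max-stable, with Fr\'echet margins of shape $\frac12$
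and extremal coefficient $\sqrt\vartheta$.

Apply the interval to $QY$. It contains $e^{-s\sqrt\vartheta}$ with probability at
least $1-\alpha$. Given $Q=c$, the data have the law of $cY$, so it contains
$e^{-s\vartheta}$ with conditional probability at least $1-\alpha$. It thus
contains both with probability at least $1-2\alpha$, and the same must hold
conditionally on $Q=c$ for some $c$. Ranks do not depend on $c$.

\subsection{Part (b)}
Recall that $g(z)=e^{-z}-1+z$. Take the following independent variables: $N$,
Poisson with mean one; $E_t'$, distributed as $s$ plus a standard exponential; and
$E_{j,t}$ and $\zeta$, with values in $(0,s)\cup\{\infty\}$ and
\[
 \P[E_{j,t}\ge u]=e^{-(u\wedge s)},\qquad\P[\zeta\ge u]=e^{-g(u\wedge s)}.
\]
Put $X_t:=E_t'\wedge\zeta\wedge\min_{j\le N}E_{j,t}$. Then
\[
 -\log\P[X_t\ge u]=(u-s)_++g(u\wedge s)+1-e^{-(u\wedge s)}=u .
\]
So $1/X$ is stationary with margins $e^{-1/y}$. It is max-infinitely divisible: a
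$q$th root is obtained by giving $N$ mean $1/q$ and raising the survival functions
of $E_t'$ and $\zeta$ to the power $1/q$. For this process $\P[V>K]$ equals
\[
 \theta'=\exp\{-g(s)-1+e^{-Ks}\}=e^{-Ks}e^{g(Ks)-g(s)},
\]
and $\eta:=\theta'-e^{-Ks}$ is positive.

The event $\{N=1,\ \zeta=\infty\}$ has probability
$e^{-1-g(s)}\ge e^{-1-1/e}>\frac14$. Conditionally on it, the $X_t$ are iid standard
exponential. For iid data, a valid interval therefore misses $\theta'$ with
probability at most $4\alpha$. It misses the true value $e^{-Ks}$ with probability
at most $\alpha$. \qed

\subsection{Finitely dependent versions}\label{app:finite}
Let $Y'$ be stationary and simple max-stable, with independent copies $Y_j'$,
$j\in\mathbb Z$. Suppose that the record lies within $h+1$ consecutive times. For
$L>h$ put
\[
 Y^L(x,t):=\frac1{L-h}\max_{t-L<j\le t}Y'_j(x,t).
\]
This process is stationary, simple max-stable and $L$-dependent. The $L-h$ copies
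common to those $h+1$ times produce a copy of $Y'$. At any one point of the
record, the other $h$ copies exceed it with probability $h/L$. As $L\to\infty$,
the law of the record under $Y^L$ therefore converges in total variation to its
law under $Y'$. The scales and extremal coefficients converge as well.

In Section~\ref{app:scalelower}, replace $Y'$ by $Y^L$. In
Section~\ref{app:shape}, take $Y'=(QY)^{1/2}$ and compare $QY$ with $(Y^L)^2$.
Letting $L\to\infty$ gives the same lower bounds for finitely dependent $Y$, with
validity required only over finitely dependent processes.

\end{document}
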